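# Instance-Optimal Multiple Support Recovery from Very Few Measurements Per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple support recovery, each of $n$ random vectors in $\mathbb R^d$ is supported on one of $\ell$ unknown sets of size $k$, and is seen only through $m<k$ random linear measurements. Ramesh, Murthy and Tyagi showed that $\tilde O(k^4\ell^4/m^4)$ samples suffice to recover disjoint supports approximately when $m\ge(\log k\ell)^2$. For fixed $\ell$, we determine the sample complexity of exact recovery for *each individual family* of supports, with arbitrary overlaps, up to a constant factor. The answer is a formula in terms of the Venn diagram of the family. A single polynomial-time estimator attains it for all families at once, for every $m\ge2$. The matching lower bound, logarithms included, holds for every subgaussian measurement ensemble once $k/m$ exceeds a constant. For disjoint supports and any $\ell$, we obtain exact recovery from $\tilde O(k^3\ell^3/m^4+k^2\ell^2/m^2)$ samples.

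## 1 Introduction

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb R^d$. Each is supported on one of $\ell$ unknown sets $S_1,\dots,S_\ell\subset[d]$ of size $k$, and we are not told which. We observe random $m\times d$ matrices $\Phi_j$ and the projections $Y_j=\Phi_jX_j$, and wish to find the sets. When $m<k$, one sample does not in general determine its own support, so information must be pooled across unlabeled samples.

The number of samples needed depends heavily on how the supports intersect, and a worst-case bound can be far too pessimistic for a particular family. We ask how many samples a *given* family requires, and whether one estimator can achieve this number without knowing the intersection pattern. We answer both questions for every fixed $\ell$.

### 1.1 Prior work

For a single support, order $(k/m)^2\log d$ samples are necessary and sufficient in the measurement-constrained regime [2, 3]. The problem with several supports was formulated by Ramesh, Murthy and Tyagi [1]. They assume disjoint supports, $(\log k\ell)^2\le m<k$ and $1/k\ell\le\varepsilon\le1/\ell$. Their Theorem 1 states that

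$$
O\left(\max\left\{\frac1\varepsilon\Big(\frac{k\ell}{m}\Big)^4(\log k)^4\log k\ell\,\log\frac1\delta,\ \ \frac{k^2\ell^2}{m^2}\log\frac{k\ell(d-k\ell)}{\delta}\right\}\right) \tag{1}
$$

samples suffice to make fewer than $k\varepsilon\ell^2$ errors with probability $1-\delta$. We know of no better published bound for this model. Their paper leaves open both a matching lower bound and the treatment of general overlaps.

Overlapping supports have been studied for mixtures of $\ell$ *fixed* sparse vectors, with designed queries [4, 6] and with random data [5]. Gandikota, Mazumdar and Pal [4] showed that the supports are determined by their intersection statistics on sets of at most $\log_2\ell+1$ coordinates. A related idea appears in population recovery [7]. Mazumdar and Pal [5] estimate these statistics by the method of moments. We use the same statistics, but estimating them coordinate by coordinate is not optimal in our model.

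Our lower bound is related to the result of Doss, Wu, Yang and Zhou [8] that the Hellinger distance between Gaussian location mixtures with bounded centers is comparable to a distance between moment tensors. Our components differ in covariance, and some may be far apart while others are close, so a different comparison is needed.

### 1.2 Contributions and Techniques

We attach a number $N(\mathcal S,\delta)$ to every family $\mathcal S$ of supports. Theorem 1 shows that one estimator recovers every $\mathcal S$ from $O_\ell(N(\mathcal S,\delta))$ samples. It also shows that no estimator can do better, even if it is told that the truth is either a relabeling of $\mathcal S$ or one specified other family. This benchmark follows the hardest-alternative viewpoint of Cai and Low [9]. Theorem 2 treats disjoint supports with explicit dependence on $\ell$, and improves (1) throughout its range.

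The estimator keeps three ideas from [1]: proxy samples, a first step that finds the union, and an affinity matrix. It then extracts the cells of the Venn diagram, starting with the large ones. Averaging over a known cell reduces noise, so each extracted cell helps to identify the rest. The spectral step uses sample splitting and projection as in [10, 11], diagonal deletion as in [12], and Minsker's matrix mean estimator [14]. Removing large clusters first is an idea from [13]. The new point is that a simple rule for choosing between a spectral test and higher-order tests matches the lower bound on every instance.

For the lower bound, we write each measurement as a sum of independent Gaussian vectors, one for each cell. This reduces the problem to an elementary inequality for mixtures of product distributions.

### 1.3 Organization

Section 2 contains the model and the results. Sections 3 and 4 present and analyze the estimator, and Section 5 proves the lower bound. Deferred proofs and standard tools are in the appendices.

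### 1.4 Notation

We write $\|\cdot\|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The entrywise product is $\odot$, and $\mathbf 1_S$ is the indicator vector of $S$. Positive constants $C,c$ may change from line to line. They depend only on their subscripts and on the subgaussian constants below. We set

$$\kappa=k/m,\qquad g(a)=\min\{1,a/\kappa^2\}.$$

Throughout, $\ell\ge2$, $2\le m\le k<d$ and $0<\delta\le1/8$. Thus $g(1)=\kappa^{-2}$, and $g(a)\le g(b)\le(b/a)g(a)$ for $0<a\le b$.

## 2 Problem formulation and main result

A *family* is a multiset $\mathcal S=\{S_1,\dots,S_\ell\}$ of $k$-subsets of $[d]$. Overlaps and repetitions are allowed. We denote its union by $U$. The following assumptions are those of [1], without the conditions on higher moments.

**Assumption 1.** The samples are independent, and each has a hidden label uniform on $[\ell]$. Given label $i$, the sample vanishes outside $S_i$. Its entries on $S_i$ are independent, with mean zero, variance $\lambda_0>0$, and subgaussian variance parameter $O(\lambda_0)$.

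**Assumption 2.** The entries of $\Phi_1,\dots,\Phi_n$ are independent of one another and of the samples. They have mean zero, variance $1/m$, and subgaussian variance parameter $O(1/m)$.

Fix any measurement ensemble satisfying Assumption 2.

**Definition 1.** For a class $\Sigma$ of families, $n^*(\Sigma,\delta)$ is the least $n$ for which some estimator returns $\mathcal S$ exactly with probability at least $1-\delta$, for every $\mathcal S\in\Sigma$ and every sample distribution allowed by Assumption 1. Let $[\mathcal S]$ be the class obtained from $\mathcal S$ by permuting coordinates. The *local sample complexity* of $\mathcal S$ is

$$n^*_{\rm loc}(\mathcal S,\delta)=\max_{\mathcal S'}\,n^*\big([\mathcal S]\cup\{\mathcal S'\},\delta\big).$$

The *count* of a set $I\subseteq[d]$ is $\mu_{\mathcal S}(I)=|\{i:I\subseteq S_i\}|$, and the *degree* of a coordinate $u$ is $\mu_{\mathcal S}(\{u\})$. By inclusion–exclusion, the counts determine the family.

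The *atom* $A_u$ is the set of coordinates that lie in exactly the same supports as $u$. There are at most $2^\ell$ atoms. If a second family $\mathcal S'$ has atoms $A'_u$, the sets $A_u\cap A'_u$ are the *joint atoms*. Finally, $\mathcal S^{uv}$ is the family obtained by exchanging coordinates $u$ and $v$.

**Definition 2.** For $\mathcal S'\ne\mathcal S$, let

$$
D(\mathcal S,\mathcal S')=\max\Big\{\prod_{u\in I}g(|A_u\cap A'_u|)\ :\ \mu_{\mathcal S}(I)\ne\mu_{\mathcal S'}(I)\Big\},\qquad \Gamma(\mathcal S)=\min_{\mathcal S'\ne\mathcal S}D(\mathcal S,\mathcal S').
$$

Define

$$
N(\mathcal S,\delta)=\kappa^2\log\frac d\delta+\frac{\log(1/\delta)}{\Gamma(\mathcal S)}+\max_{u,v}\frac{\log|A_u|}{D(\mathcal S,\mathcal S^{uv})}. \tag{2}
$$

The last maximum is over pairs with $|A_u|\ge2$ and $v\notin A_u$, and is zero if there are none. Such an exchange alters the atoms, so $\mathcal S^{uv}\neq\mathcal S$.

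The three terms in (2) are the costs of finding the union, excluding the nearest competing family, and assigning every coordinate to its atom.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

*(a) There is an estimator that takes the data and $k,\ell,\delta$ as input and, for every family $\mathcal S$, returns $\mathcal S$ with probability at least $1-\delta$ whenever $n\ge C_\ell N(\mathcal S,\delta)$. For fixed $\ell$, it runs in time polynomial in $n$ and $d$.*

*(b) There is a constant $\kappa_0(\ell)$ such that, if $k/m\ge\kappa_0(\ell)$ and $2k\ell\le d\le e^k$, then every family satisfies*

$$c_\ell N(\mathcal S,\delta)\le n^*_{\rm loc}(\mathcal S,\delta)\le C_\ell N(\mathcal S,\delta).$$

For disjoint supports we can also track the dependence on $\ell$.

**Theorem 2.** *Under Assumptions 1 and 2, pairwise disjoint supports can be recovered exactly, in polynomial time and with probability at least $1-\delta$, from*

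$$
C\left(\frac{k^3\ell^3}{m^4}\log\frac{k\ell}\delta+\frac{k^2\ell^2}{m^2}\log\frac d\delta\right)
$$

*samples, where $C$ does not depend on $\ell$.*

*Remark 1.* The second term has the same order as the second term of (1). The first is smaller than the first term of (1) by a factor of order at least $k\ell^2(\log k)^4$ for every admissible $\varepsilon$. At $\varepsilon=1/k\ell$ the factor is of order at least $k^2\ell^2(\log k)^4$.

*Remark 2.* The condition $m\ge2$ cannot be weakened. With one Rademacher measurement of a Gaussian sample, $Y$ is $\mathcal N(0,k\lambda_0)$ and independent of $\Phi$, whatever the supports.

Formula (2) also yields minimax rates. Recall that $\mathcal S$ *shatters* $I$ if every subset of $I$ has the form $S_i\cap I$. The *VC dimension* of $\mathcal S$ is the largest size of a shattered set, and is at most $\log_2\ell$. For positive integers $t,s$, put

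$$
h=\kappa^2g(s)^t,\qquad \Psi(t,s)=\kappa^2\log\frac d\delta+\frac{\kappa^4}{h}\log\frac{2+h}\delta .
$$

**Corollary 3.** *Assume the conditions of Theorem 1(b), which are needed only for the lower bounds.*

*(a) Let $2\le s\le k$, and let $\Sigma$ consist of the families in which every support has at least $s$ coordinates lying in no other support. Then $n^*(\Sigma,\delta)=\Theta_\ell(\Psi(1,s))$.*

*(b) Let $t\le\log_2\ell$ and $s\le k/(t+1)$. Let $\Sigma$ consist of the families of VC dimension at most $t$ in which $|S_i\setminus S_j|\ge s$ whenever $S_i\ne S_j$. Then $n^*(\Sigma,\delta)=\Theta_\ell(\Psi(t,s))$.*

Part (a) with $s=k$ shows that Theorem 2 is tight for fixed $\ell$. The rate is unchanged if only a constant fraction of each support is private. Part (b) with $s=1$ gives the rate $\kappa^2\log(d/\delta)+\kappa^{2t+2}\log(1/\delta)$, so the VC dimension governs the exponent of $k/m$. The estimator of Theorem 1 attains all these rates without knowing $s$ or $t$.

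## 3 The estimator

Each stage uses a fresh batch of samples. Scalar expectations are estimated by the median of means (Lemma 12). When a stage estimates several of them, its error probability is divided equally among them.

### 3.1 Recovering the union of supports

Fix an integer $r\ge2$. For one sample, let $\phi_a$ be $\sqrt m$ times the $a$th row of $\Phi$, and let $y_a=\langle\phi_a,X\rangle$.

**Normalization.** The variable $y_1^2/k$ has mean $\lambda_0$. We estimate this mean by $\hat\lambda$ and divide all later measurements by $\sqrt{\hat\lambda}$. The nonzero entries then have variance $\lambda=\lambda_0/\hat\lambda$.

**Proxies.** Each sample yields $r$ vectors $W^{(1)},\dots,W^{(r)}$.

- If $m\ge2r$, take $2r$ disjoint blocks of $b=\lfloor m/2r\rfloor$ rows. Let $\hat X^{(j)}$ be the average of $y_a\phi_a$ over block $j$, and set $W^{(j)}=\hat X^{(2j-1)}\odot\hat X^{(2j)}$.
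- If $m<2r$, set $W^{(j)}=j^{-2}y_1y_2\,\phi_1\odot\phi_2$.

**Measuring counts.** Let $B_1,\dots,B_p$ be disjoint nonempty sets, with $p\le r$. To *measure* $(B_1,\dots,B_p)$ is to estimate the mean of

$$
\ell\prod_{j=1}^p\Big(\frac1{|B_j|}\sum_{u\in B_j}W_u^{(j)}\Big) \tag{3}
$$

and round to the nearest integer. Measuring every singleton gives the degrees. The coordinates of positive degree form the estimate of $U$.

### 3.2 Recovering individual supports

The first procedure partitions a set $R$ of $\nu$ coordinates so as to isolate its large atoms. For each sample, let $H$ be the symmetric $R\times R$ matrix with zero diagonal and

$$H_{uv}=\tfrac12\big(W^{(1)}_uW^{(2)}_v+W^{(1)}_vW^{(2)}_u\big),\qquad u\ne v.$$

Let $\Delta$ be the diagonal matrix of degrees divided by $\ell$. The function $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ acts on symmetric matrices through their eigenvalues.

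> **Algorithm 1: Split$(R,a,\tau)$**
>
> 1. Set $\sigma^2=C_r\kappa^2(\kappa^2+\tau)$, with $C_r\ge1$ large enough for (6) below. Set $\alpha=a/(100\ell\nu\sigma^2)$.
> 2. Let $\hat T$ be $\Delta$ plus the average of $\alpha^{-1}\psi(\alpha H)$ over the first half of the batch.
> 3. Let the columns of $\hat V$ be orthonormal eigenvectors of $\hat T$ for its $\min\{\ell,\nu\}$ largest eigenvalues.
> 4. On the second half, estimate every entry of $\hat V^\top(\mathbb EH+\Delta)$. Call the resulting columns $\hat f_u$, $u\in R$.
> 5. Join $u$ and $v$ if their degrees agree and $\|\hat f_u-\hat f_v\|\le\sqrt a/(4\ell)$. Return the connected components.

The main algorithm calls Split when the batch is large enough for it. Otherwise it compares coordinates through their counts with atoms already found. Let

$$r=\lfloor\log_2\ell\rfloor+1,\qquad q=2^\ell,\qquad n_0=\lfloor n/(q+3)\rfloor,$$

and let $C_0=C_0(\ell)$ be a sufficiently large constant. There are $q+3$ batches of size $n_0$, each with error budget $\delta/(q+3)$.

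> **Algorithm 2: Multiple support recovery**
>
> 1. Use one batch to normalize, and one to find the degrees and $U$. Set $R=U$ and $\mathcal B=\emptyset$.
> 2. While $\nu=|R|\ge2q^2$, take a fresh batch and do the following.
>    - (a) If $n_0\kappa^{-2}g(\nu)\ge C_0\log(\nu/\delta)$, partition $R$ by Split$(R,\nu/q^2,\nu)$.
>    - (b) Otherwise, consider all collections of distinct sets $B_1,\dots,B_p\in\mathcal B$, with $0\le p<r$, such that $n_0\kappa^{-2}\prod_jg(|B_j|)\ge C_0\log(\nu/\delta)$. Measure $(\{u\},B_1,\dots,B_p)$ for each collection and each $u\in R$. Partition $R$ according to the resulting lists of values.
>    - (c) Remove a largest part from $R$ and add it to $\mathcal B$.
> 3. Add the remaining elements of $R$ to $\mathcal B$ as singletons. On a fresh batch, measure every collection of distinct sets $B_1,\dots,B_p\in\mathcal B$, with $1\le p\le r$, such that $n_0\prod_jg(|B_j|)\ge C_0\log(1/\delta)$.
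> 4. Return a family whose supports are unions of members of $\mathcal B$, and whose count on $B_1\cup\dots\cup B_p$ equals the measured value for every collection in Step 3.

If the algorithm runs out of samples or finds no such family, its output is arbitrary. Since $|\mathcal B|\le q+2q^2$, the number of candidates in Step 4 is bounded in terms of $\ell$. The running time is therefore polynomial for fixed $\ell$.

## 4 Analysis of the estimator

### 4.1 Recovering the union: Analysis

Let $\eta\le1/2$ denote the error budget of a stage. By Lemma 11, $y_1^2/k$ has variance at most $C\lambda_0^2$. Lemma 12 then shows that $C_r\ell^2\log(1/\eta)$ samples give

$$
|\lambda^p-1|\le\frac1{100\ell},\qquad 1\le p\le r, \tag{4}
$$

with probability at least $1-\eta$. From now on we condition on the normalization batch and assume (4).

**Lemma 4 (Moments of the proxies).** *Let $p\le r$, let $w_1,\dots,w_p\in\mathbb R^d$ have disjoint supports, and let $Z=\prod_{j=1}^p\langle w_j,W^{(j)}\rangle$. Then*

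$$
\mathbb EZ=\frac{\lambda^p}\ell\sum_{i=1}^\ell\prod_{j=1}^p\langle w_j,\mathbf 1_{S_i}\rangle,\qquad
\mathbb EZ^2\le\frac{C_r\lambda^{2p}}\ell\sum_{i=1}^\ell\prod_{j=1}^p\big(\kappa^2\|w_j\|^2+\langle w_j,\mathbf 1_{S_i}\rangle^2\big).
$$

The proof is in Appendix A.1. The next lemma explains the role of $g$.

**Lemma 5 (Cost of a count).** *Suppose each of the disjoint nonempty sets $B_1,\dots,B_p$, $p\le r$, lies within an atom. Measuring them returns $\mu_{\mathcal S}(B_1\cup\dots\cup B_p)$ with probability at least $1-\eta$, provided the batch size $n$ satisfies*

$$n\prod_{j}g(|B_j|)\ge C_r\ell^2\log(1/\eta).$$

*Proof.* Apply Lemma 4 with $w_j=\mathbf 1_{B_j}/|B_j|$. The inner product $\langle w_j,\mathbf 1_{S_i}\rangle$ is one if $B_j\subseteq S_i$ and zero otherwise. By (4), the mean of (3) is within $1/100$ of the count. Its variance is at most

$$C_r\ell^2\prod_j\big(\kappa^2/|B_j|+1\big)\le 2^rC_r\ell^2\Big/\prod_jg(|B_j|).$$

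Now use Lemma 12 with accuracy $1/4$. ∎

By a union bound, all degrees, and hence $U$, are correct with probability at least $1-\eta$ once

$$n\ge C_r\ell^2\kappa^2\log(d/\eta). \tag{5}$$

### 4.2 Recovering individual supports: Analysis

Call $I$ a *witness* for $(\mathcal S,\mathcal S')$ if their counts differ on $I$ and agree on all proper subsets of $I$. Every set on which the counts differ contains a witness. Since $g\le1$, the maximum defining $D$ is attained at a witness.

**Lemma 6 (Witnesses).** *Let $r=\lfloor\log_2\ell\rfloor+1$.*

*(i) A witness contains at most one element of each joint atom. If $\mathcal S$ has VC dimension $t$, a witness has at most $t+1\le r$ elements. In particular, $D(\mathcal S,\mathcal S')\ge\kappa^{-2r}$.*

*(ii) Let $v\notin A_u$ and $\mathcal S^{uv}\ne\mathcal S$. The joint atoms of $(\mathcal S,\mathcal S^{uv})$ are $\{u\}$, $\{v\}$ and the nonempty sets $A_w\setminus\{u,v\}$. The two families have different counts exactly on the sets $I\cup\{u\}$ and $I\cup\{v\}$ for which*

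$$u,v\notin I\quad\text{and}\quad\mu_{\mathcal S}(I\cup\{u\})\ne\mu_{\mathcal S}(I\cup\{v\}).$$

*In particular, $D(\mathcal S,\mathcal S^{uv})\le\kappa^{-2}$.*

The proof is in Appendix A.2.

To analyze Split, let $M\in\{0,1\}^{R\times\ell}$ be the matrix with $M_{ui}=1$ exactly when $u\in S_i$. Write $z_u\in\{0,1\}^\ell$ for its row $u$, and put $T=MM^\top/\ell$.

**Lemma 7 (Isolating large atoms).** *Let $R$ be a union of atoms with $|R|=\nu$, and suppose the degrees are correct. Let $a\ge1$ and $\tau\ge\max\{\|T\|_{op},a/\ell\}$. If the batch size satisfies*

$$
n\ge C_r\frac{\ell^2}a\Big(\frac\nu a+\ell\Big)\kappa^2(\kappa^2+\tau)\log\frac\nu\eta,
$$

*then, with probability at least $1-\eta$, Split$(R,a,\tau)$ divides no atom, and every atom in $R$ of size at least $a$ is one of its parts.*

*Proof.* *Step 1: Estimating the subspace.* Lemma 4 gives $\mathbb EH+\Delta=\lambda^2T+(1-\lambda^2)\Delta$. By (4), the last term has operator norm at most $1/(100\ell)$.

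For $w\in\mathbb R^R$, let $w'$ be $w$ with entry $u$ set to zero. Then $(Hw)_u$ is the average of $W_u^{(1)}\langle w',W^{(2)}\rangle$ and $\langle w',W^{(1)}\rangle W_u^{(2)}$. Also $\ell^{-1}\sum_i\langle w',\mathbf 1_{S_i}\rangle^2=w'^\top Tw'\le\tau\|w\|^2$. Lemma 4 therefore yields

$$\mathbb E(Hw)_u^2\le C_r\kappa^2(\kappa^2+\tau)\|w\|^2=\sigma^2\|w\|^2. \tag{6}$$

Summing over $u$ gives $\|\mathbb EH^2\|_{op}\le\nu\sigma^2$. Apply Lemma 13 with accuracy $a/(100\ell)$. With probability at least $1-\eta/2$,

$$\|\hat T-\lambda^2T\|_{op}\le a/(50\ell).$$

The matrix $T$ has rank at most $\ell$. By Weyl's inequality, every unit vector $x$ orthogonal to the columns of $\hat V$ satisfies $x^\top\hat Tx\le a/(50\ell)$. Hence $\lambda^2\|M^\top x\|^2\le a/25$, and

$$\|(\mathrm{Id}-\hat V\hat V^\top)M\|_{op}^2\le a/4. \tag{7}$$

*Step 2: Estimating the projected columns.* Condition on $\hat V$. By (6), each entry of $\hat V^\top H$ has variance at most $\sigma^2$, and $\sigma^2\ge a/\ell$. There are at most $\nu^2$ entries. By Lemma 12, with probability at least $1-\eta/2$ all are estimated to accuracy $\sqrt a/(100\ell^{3/2})$. Put $f_u=\lambda^2\hat V^\top Mz_u/\ell$. Including the diagonal error from Step 1, we obtain

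$$\|\hat f_u-f_u\|\le\sqrt a/(50\ell)\quad\text{for all }u\in R. \tag{8}$$

Coordinates in the same atom have the same $f_u$, so they are joined.

*Step 3: Separation.* Suppose $|A_u|\ge a$, and $v\in R\setminus A_u$ has the same degree as $u$. Then $\zeta=z_u-z_v$ satisfies $\|\zeta\|^2\ge2$ and $\langle z_u,\zeta\rangle=\|\zeta\|^2/2$. At least $a$ rows of $M$ equal $z_u$, so $\|M\zeta\|^2\ge a\|\zeta\|^4/4$. By (7),

$$\|\hat V^\top M\zeta\|^2\ge\frac a4\big(\|\zeta\|^4-\|\zeta\|^2\big)\ge\frac a2.$$

Thus $\|f_u-f_v\|\ge\sqrt a/(2\ell)$, and (8) shows that $u$ and $v$ are not joined. ∎

### 4.3 Proofs of the upper bounds

*Proof of Theorem 2.* Take $r=2$ and $\eta=\delta/3$. Normalize and find $U$, at the cost (5). The atoms in $U$ are the supports themselves, and $\|T\|_{op}=k/\ell$. Apply Lemma 7 with $R=U$, $\nu=k\ell$, $a=k$ and $\tau=k/\ell$. It returns the supports using

$$C\big(\ell^3\kappa^4/k+\ell^2\kappa^2\big)\log(k\ell/\delta)$$

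samples. Since $k\ell\le d$, the total is as claimed. ∎

*Proof of Theorem 1(a).* We first fix $C_0$. In Step 2(a) we have $\|T\|_{op}\le\operatorname{tr}T\le\nu$, and Lemma 7 requires at most $C_\ell\kappa^2\log(\nu/\delta)/g(\nu)$ samples. Step 2(b) makes at most $C_\ell\nu$ measurements, and Step 3 makes at most $C_\ell$. So for large $C_0$, the thresholds in Algorithm 2 imply the sample size conditions of Lemmas 5 and 7.

Next, take the constant in the theorem large enough that (4) and (5) apply and

$$
n_0\,\Gamma(\mathcal S)\ge(2q^2)^rC_0\log\frac1\delta,\qquad
n_0\,D(\mathcal S,\mathcal S^{uv})\ge C_0\log\frac{q^2|A_u|}\delta \tag{9}
$$

whenever $|A_u|\ge2$ and $v\notin A_u$. This is possible by (2), since $D\ge\Gamma$.

We show that if all earlier stages succeed, then each round of Step 2 removes exactly one atom. The lemmas then apply to the next stage, conditionally on the earlier batches. Consequently the loop has at most $q$ rounds, and all stages succeed with probability at least $1-\delta$.

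*Step 1: Each round removes an atom.* By induction, $\mathcal B$ consists of atoms and $R$ is a union of atoms. Neither partition rule divides an atom. A largest part therefore has at least $\nu/q$ elements, and contains an atom $A$ with $|A|\ge\nu/q^2\ge2$. In case (a), Lemma 7 says that this part equals $A$.

In case (b), take $u\in A$ and $v\in R\setminus A$, and write $D=D(\mathcal S,\mathcal S^{uv})$. By (9),

$$n_0D\ge C_0\log(\nu/\delta). \tag{10}$$

By Lemma 6, a witness attaining $D$ consists of one of $u,v$ together with a set $I$ such that $|I|<r$ and $\mu_{\mathcal S}(I\cup\{u\})\ne\mu_{\mathcal S}(I\cup\{v\})$. In particular, $I\subseteq U$.

If $I$ met $R$, we would have $D\le\kappa^{-2}g(\nu)$, and (10) would put us in case (a). So the elements of $I$ lie in distinct atoms $B_1,\dots,B_p\in\mathcal B$, and

$$D=\kappa^{-2}\prod_jg(|B_j|).$$

By (10), the algorithm uses this collection, and it obtains different values for $u$ and $v$. Hence the largest part equals $A$ in this case too.

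*Step 2: The output is correct.* The true family is a valid output in Step 4. Suppose $\mathcal S'\ne\mathcal S$ is another, and let $I$ be a witness attaining $D(\mathcal S,\mathcal S')$. Both families are contained in $U$, so $I\subseteq U$.

Each member of $\mathcal B$ lies within a joint atom. The elements of $I$ therefore lie in distinct members $B_1,\dots,B_p$, with $p\le r$, and the two families have different counts on $B_1\cup\dots\cup B_p$.

Each $B_j$ is either a whole atom of $\mathcal S$, or a singleton whose atom has fewer than $2q^2$ elements. Hence

$$\prod_jg(|B_j|)\ge(2q^2)^{-r}D(\mathcal S,\mathcal S')\ge(2q^2)^{-r}\Gamma(\mathcal S).$$

By (9), this collection was measured in Step 3, which excludes $\mathcal S'$. ∎

*Proof of the upper bound in Theorem 1(b).* The quantities $N$ and $\Gamma$ are constant on $[\mathcal S]$. Given $\mathcal S'$, run Algorithm 2 with error budget $\delta/2$ to obtain $\hat{\mathcal S}$. If $\hat{\mathcal S}\notin[\mathcal S]$ or $\hat{\mathcal S}=\mathcal S'$, return $\mathcal S'$.

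Otherwise, take a witness attaining $D(\hat{\mathcal S},\mathcal S')\ge\Gamma(\mathcal S)$. On fresh samples, normalize and measure the joint atoms of its elements. Choose between $\hat{\mathcal S}$ and $\mathcal S'$ according to the result. If either of the two is the truth, Lemma 5 shows that $C_\ell\log(1/\delta)/\Gamma(\mathcal S)$ samples give the right choice with probability at least $1-\delta/2$. ∎

## 5 The lower bound

Throughout this section, the conditions of Theorem 1(b) hold with $\kappa_0(\ell)$ sufficiently large, and $r=\lfloor\log_2\ell\rfloor+1$. In particular, $k\ge\kappa_0(\ell)$ is large. We take the nonzero entries of the samples to be standard Gaussian.

Let $P^\Phi_{\mathcal S}$ be the law of one observation $Y$ given $\Phi$. We use the convention $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

### 5.1 Comparing two families

**Lemma 8 (Statistical distance).** *For any $\mathcal S\ne\mathcal S'$, there is a set $\mathcal G$ of matrices with $\Pr(\Phi\notin\mathcal G)\le C_\ell e^{-c_\ell k}$ and*

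$$\mathbb E\big[\mathbf 1\{\Phi\in\mathcal G\}\,d_H^2(P^\Phi_{\mathcal S'},P^\Phi_{\mathcal S})\big]\le C_\ell D(\mathcal S,\mathcal S').$$

*If $\mathcal S'=\mathcal S^{uv}$, the same holds with $\chi^2(P^\Phi_{\mathcal S'}\|P^\Phi_{\mathcal S})$ in place of $d_H^2$.*

The proof uses the following inequality, which is proved in Appendix A.3.

**Lemma 9 (Mixtures of products).** *Let $\epsilon_i,\epsilon'_i\in\{\pm1\}^J$ for $i\in[\ell]$. Let $\mathcal K$ consist of the sets $K\subseteq[J]$ for which the multisets of restrictions $\{\epsilon_i|_K\}_i$ and $\{\epsilon'_i|_K\}_i$ differ. For $\theta\in(-1,1)^J$, put*

$$\rho=\frac1\ell\sum_i\prod_j(1+\epsilon_{ij}\theta_j),\qquad\rho'=\frac1\ell\sum_i\prod_j(1+\epsilon'_{ij}\theta_j).$$

*Then*

$$\frac{(\rho-\rho')^2}{\rho+\rho'}\le C_{\ell,J}\sum_{K\in\mathcal K}\prod_{j\in K}\theta_j^2.$$

*Proof of Lemma 8.* *Step 1: A more informative observation.* Let $B_1,\dots,B_J$ be the joint atoms contained in some support of either family. Then $J\le4^\ell$ and $|B_j|\le k$. Set $\epsilon_{ij}=+1$ if $B_j\subseteq S_i$ and $\epsilon_{ij}=-1$ otherwise. Define $\epsilon'_{ij}$ likewise from $\mathcal S'$.

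Let $\varphi_u$ be column $u$ of $\sqrt m\,\Phi$, and put

$$F_j=\frac Jk\sum_{u\in B_j}(\varphi_u\varphi_u^\top-\mathrm{Id}),\qquad \mathcal G=\{\|F_j\|_{op}\le1/4\text{ for all }j\}.$$

Lemma 14 with $x=c_\ell k$ gives the bound on $\Pr(\Phi\notin\mathcal G)$. The matrices $F_j$ are independent, and each is a sum of independent centered terms. Hence $\mathbb E\|F_j\|_F^2\le CJ^2|B_j|m^2/k^2$. Writing $\gamma_j=\min\{1,\|F_j\|_F^2\}$, we get

$$\mathbb E\gamma_j\le C_\ell\,g(|B_j|). \tag{11}$$

Fix $\Phi\in\mathcal G$, and let $Q_j^-=\mathcal N(0,\mathrm{Id})$ and $Q_j^+=\mathcal N(0,\mathrm{Id}+F_j)$. Given label $i$, draw independent vectors $V_j\sim Q_j^{\epsilon_{ij}}$. Because $|S_i|=k$, the Gaussian vector $\sqrt{k/J}\sum_jV_j$ has covariance

$$k\,\mathrm{Id}+\sum_{u\in S_i}(\varphi_u\varphi_u^\top-\mathrm{Id})=\sum_{u\in S_i}\varphi_u\varphi_u^\top .$$

It therefore has the law of $\sqrt m\,Y$ given $\Phi$ and label $i$. The same construction works for $\mathcal S'$. By data processing, it suffices to compare the two laws of $(V_1,\dots,V_J)$.

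Let $\bar Q_j=(Q_j^++Q_j^-)/2$, and write $dQ_j^\pm=(1\pm\theta_j)\,d\bar Q_j$. With respect to $\prod_j\bar Q_j$, the two laws have the densities $\rho$ and $\rho'$ of Lemma 9.

*Step 2: The Hellinger distance.* We have $(\sqrt\rho-\sqrt{\rho'})^2\le(\rho-\rho')^2/(\rho+\rho')$, and Lemma 15 gives $\int\theta_j^2\,d\bar Q_j\le\gamma_j$. Integrating Lemma 9 yields

$$d_H^2(P^\Phi_{\mathcal S'},P^\Phi_{\mathcal S})\le C_\ell\sum_{K\in\mathcal K}\prod_{j\in K}\gamma_j. \tag{12}$$

For $K\in\mathcal K$, choose one coordinate from each $B_j$ with $j\in K$. By inclusion–exclusion, the counts of the two families differ on some subset of these coordinates. Since $g\le1$, it follows that $\prod_{j\in K}g(|B_j|)\le D(\mathcal S,\mathcal S')$. By independence and (11), the right side of (12) has expectation at most $C_\ell D(\mathcal S,\mathcal S')$.

*Step 3: Exchanges.* Let $\mathcal S'=\mathcal S^{uv}$, with $S'_i$ the image of $S_i$. Number the joint atoms so that $B_1=\{u\}$ and $B_2=\{v\}$. The vectors $\epsilon_i$ and $\epsilon_i'$ can differ only in positions 1 and 2. Thus $\rho'\le\Lambda\rho$, where $\Lambda=\prod_{j=1}^2 4/(1-\theta_j^2)$, and

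$$\frac{(\rho-\rho')^2}\rho\le2\Lambda\,\frac{(\rho-\rho')^2}{\rho+\rho'}.$$

For $j=1,2$, the matrix $F_j$ has $m-1$ eigenvalues equal to $-J/k$. On $\mathcal G$ it therefore satisfies $\|F_j\|_F^2\le1/16+mJ^2/k^2\le1$. Lemma 15 gives

$$\int\frac{\theta_j^2}{1-\theta_j^2}\,d\bar Q_j\le\gamma_j,\qquad\int\frac1{1-\theta_j^2}\,d\bar Q_j\le2.$$

Multiplying Lemma 9 by $2\Lambda$ and integrating proves (12) for $\chi^2$. Its expectation is bounded as in Step 2. ∎

### 5.2 Proof of the lower bound in Theorem 1

**Lemma 10 (Testing bounds).**

*(i) If $\mathcal S'\ne\mathcal S$ and $D(\mathcal S,\mathcal S')\le\kappa^{-2}$, then*

$$n^*(\{\mathcal S,\mathcal S'\},\delta)\ge c_\ell\,\frac{\log(1/\delta)}{D(\mathcal S,\mathcal S')}.$$

*(ii) If $v\notin A_u$ and $\mathcal S^{uv}\ne\mathcal S$, then*

$$n^*([\mathcal S],\delta)\ge c_\ell\,\frac{\log(|A_u|/\delta)}{D(\mathcal S,\mathcal S^{uv})}.$$

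*Proof.* In each part, write $D$ for the denominator. By Lemma 6, $D\ge k^{-2r}$.

(i) By Lemma 8, the squared Hellinger distance between the two laws of one pair $(\Phi,Y)$ is at most $C_\ell D+C_\ell e^{-c_\ell k}\le C'_\ell D$. This is at most one, because $D\le\kappa_0^{-2}$. The Hellinger affinity of $n$ samples is then at least $e^{-nC'_\ell D}$.

The two error probabilities of any test sum to at least half the squared affinity. Hence $2\delta\ge\frac12e^{-2nC'_\ell D}$. Since $\delta\le1/8$, the claim follows.

(ii) Let $a=|A_u|$. Part (i) and Lemma 6(ii) give the bound $c_\ell\log(1/\delta)/D$, which suffices if $a<16$. For $a\ge16$, it remains to prove $n\ge c_\ell(\log a)/D$. We may assume $n\le(\log a)/D$. Then $n\le k^{2r+1}$, because $a\le d\le e^k$.

Consider the $a$ families $\mathcal S^{wv}$, $w\in A_u$. They are distinct, since the atom of $v$ in $\mathcal S^{wv}$ is $(A_u\setminus\{w\})\cup\{v\}$. By symmetry, $D(\mathcal S,\mathcal S^{wv})=D$ for each $w$. Let $\mathcal G_w$ be the corresponding set from Lemma 8.

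Define a modified law $\tilde P_w$ of the data as follows. Draw $Y_j$ from $P^{\Phi_j}_{\mathcal S^{wv}}$ if $\Phi_j\in\mathcal G_w$, and from $P^{\Phi_j}_{\mathcal S}$ otherwise. Its total variation distance from the law under $\mathcal S^{wv}$ is at most $nC_\ell e^{-c_\ell k}\le1/8$. An estimator with error at most $\delta$ on $[\mathcal S]$ therefore identifies $w$ under $\tilde P_w$ with probability at least $3/4$.

Kullback–Leibler divergence is additive over samples and is bounded by $\chi^2$. By Lemma 8, the divergence of $\tilde P_w$ from the law under $\mathcal S$ is at most $nC_\ell D$. Fano's inequality gives

$$\tfrac34\log a\le nC_\ell D+\log2.$$

Since $\log2\le\frac14\log a$, the claim follows. ∎

We can now finish the proof of Theorem 1(b). Choose $u\notin U$ and $v\in U$. Then $|A_u|\ge d/2$ and $D(\mathcal S,\mathcal S^{uv})\le\kappa^{-2}$, so Lemma 10(ii) gives

$$n^*([\mathcal S],\delta)\ge c_\ell\kappa^2\log(d/\delta). \tag{13}$$

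This is the first term of (2). The same pair shows that $\Gamma(\mathcal S)\le\kappa^{-2}$. Lemma 10(i), applied to a family attaining $\Gamma(\mathcal S)$, therefore gives the second term. Lemma 10(ii) gives the third. ∎

## 6 Discussion

Theorem 1 shows that, for fixed $\ell$, the difficulty of exact recovery is determined up to constants by $k/m$, $\delta$ and the Venn diagram of the supports. It does not depend on the measurement ensemble, as long as Assumption 2 holds and $m\ge2$.

Several questions remain. The constants in Theorem 1 deteriorate rapidly with $\ell$, doubly exponentially in the lower bound, and we do not claim that the powers of $\ell$ in Theorem 2 are optimal. The lower bound does not cover $m$ close to $k$. Our upper bounds apply at every error tolerance, since recovery is exact, but the lower bound concerns exact recovery only. An instance-wise formula for approximate recovery, or for unknown mixing weights, would need further ideas.

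## Appendix A Remaining proofs

### A.1 Proof of Lemma 4

By homogeneity, take $\lambda=1$. Condition on the label $i$, and put $\xi=X\odot X$. In both cases below we show that

$$\mathbb E[Z\mid X]=\prod_j\langle w_j,\xi\rangle. \tag{14}$$

The factors are independent because the $w_j$ have disjoint supports, and $\mathbb E\xi=\mathbf 1_{S_i}$. This gives the formula for the mean.

*Case $m\ge2r$.* Given $X$, the vectors $\hat X^{(j)}$ are independent with mean $X$, which proves (14). Lemma 11 and Cauchy–Schwarz give

$$\mathbb E[y_a^2\langle\phi_a,w\rangle^2\mid X]\le C\|X\|^2\|w\|^2.$$

So each $\hat X^{(j)}$ has conditional covariance at most $\beta\,\mathrm{Id}$, where $\beta=C\|X\|^2/b$. By the Schur product theorem,

$$\mathbb E[W^{(j)}W^{(j)\top}\mid X]\preceq(XX^\top+\beta\,\mathrm{Id})\odot(XX^\top+\beta\,\mathrm{Id}).$$

Consequently,

$$\mathbb E[\langle w,W^{(j)}\rangle^2\mid X]\le G(w):=\langle w,\xi\rangle^2+\sum_uw_u^2(2\beta\xi_u+\beta^2).$$

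We have $\|\xi_u\|_{L^{2p}}\le C_r$. Since $b\ge m/4r$, also $\|\beta\|_{L^{2p}}\le C_r\kappa$. Lemma 11 gives $\|\langle w,\xi-\mathbf 1_{S_i}\rangle\|_{L^{2p}}\le C_r\|w\|$. Together these imply

$$\|G(w)\|_{L^p}\le C_r\big(\kappa^2\|w\|^2+\langle w,\mathbf 1_{S_i}\rangle^2\big).$$

Conditional independence and Hölder's inequality give $\mathbb EZ^2\le\prod_j\|G(w_j)\|_{L^p}$, as required.

*Case $m<2r$.* For distinct $u_1,\dots,u_p$,

$$\mathbb E\Big[y_a^p\prod_{j=1}^p\phi_{au_j}\,\Big|\,X\Big]=p!\prod_{j=1}^pX_{u_j}.$$

Indeed, a monomial of $y_a^p$ contributes only if it contains every $u_j$, and then it contains each exactly once. Multiply these identities for the two independent rows $a=1,2$. The factor $(p!)^2$ cancels $\prod_{j\le p}j^{-2}$, and (14) follows by linearity.

For the second moment, Hölder's inequality and Lemma 11 give

$$\|\langle w,W^{(j)}\rangle\|_{L^{2p}}\le\|y_1\|_{L^{6p}}\|y_2\|_{L^{6p}}\Big\|\sum_uw_u\phi_{1u}\phi_{2u}\Big\|_{L^{6p}}\le C_rk\|w\|.$$

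Here $k\le2r\kappa$, so one more use of Hölder's inequality completes the proof. ∎

### A.2 Proof of Lemma 6

(i) If two elements of a witness $I$ shared a joint atom, deleting one would change neither count. This contradicts minimality.

For $K\subseteq I$, inclusion–exclusion and the agreement of counts on proper subsets of $I$ give

$$|\{i:S_i\cap I=K\}|-|\{i:S'_i\cap I=K\}|=(-1)^{|I\setminus K|}\big(\mu_{\mathcal S}(I)-\mu_{\mathcal S'}(I)\big).$$

The right side is positive for all $K$ of one parity. Every such $K$ therefore has the form $S_i\cap I$. Deleting one element of $I$ leaves a set shattered by $\mathcal S$, so $|I|\le t+1$. The bound on $D$ follows because every factor is at least $g(1)$.

(ii) The atoms of $\mathcal S^{uv}$ are the images of the atoms of $\mathcal S$ under the exchange. This gives the list of joint atoms. A set containing both or neither of $u,v$ is fixed by the exchange, so its two counts agree. For $u,v\notin I$, we have $\mu_{\mathcal S^{uv}}(I\cup\{u\})=\mu_{\mathcal S}(I\cup\{v\})$, and likewise with $u$ and $v$ reversed. Every product in the definition of $D$ thus contains the factor $g(1)=\kappa^{-2}$. ∎

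### A.3 Proof of Lemma 9

Let $L=\{j:|\theta_j|>1/2\}$ and $\theta_K=\prod_{j\in K}\theta_j$. For $e\in\{\pm1\}^L$, put $\pi_e=\prod_{j\in L}(1+e_j\theta_j)$. Expanding only the factors outside $L$ gives

$$\rho-\rho'=\sum_e\sum_{K\subseteq[J]\setminus L}\alpha_{e,K}\,\pi_e\theta_K,$$

where

$$\alpha_{e,K}=\frac1\ell\Big(\sum_{i:\,\epsilon_i|_L=e}\ \prod_{j\in K}\epsilon_{ij}-\sum_{i:\,\epsilon'_i|_L=e}\ \prod_{j\in K}\epsilon'_{ij}\Big).$$

Suppose $\alpha_{e,K}\ne0$. Then $K\cup L\in\mathcal K$. Moreover, $e$ is the restriction of some $\epsilon_i$ or $\epsilon'_i$. Every factor outside $L$ is at least $1/2$, so $\rho+\rho'\ge2^{-J}\pi_e/\ell$.

Using $|\alpha_{e,K}|\le2$, $\pi_e\le2^J$ and $|\theta_K|\le2^J|\theta_{K\cup L}|$, we get

$$\frac{(\alpha_{e,K}\pi_e\theta_K)^2}{\rho+\rho'}\le4\ell\,16^J\,\theta_{K\cup L}^2.$$

The expansion has $2^J$ terms, so Cauchy–Schwarz finishes the proof. ∎

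### A.4 Proof of Corollary 3

*Upper bounds.* We first show that

$$\Gamma(\mathcal S)\ge c_\ell\,h/\kappa^4\quad\Longrightarrow\quad N(\mathcal S,\delta)\le C_\ell\Psi(t,s). \tag{15}$$

Only the last term of (2) needs attention. Let $a=|A_u|\ge2$ and $v\notin A_u$. If $a\le2+h$, use $D\ge\Gamma$.

For larger $a$, we use the bound $D(\mathcal S,\mathcal S^{uv})\ge\kappa^{-2}g(a-1)$. It follows from Lemma 6(ii), with $I=\emptyset$ if the degrees of $u$ and $v$ differ, and with $I=\{w\}$, $w\in A_u\setminus\{u\}$, if they agree. Hence

$$\frac{\log a}{D(\mathcal S,\mathcal S^{uv})}\le\kappa^2\log d+2\kappa^4\frac{\log a}a\le\kappa^2\log d+C\kappa^4\frac{\log(2+h)}{2+h}.$$

This proves (15). It remains to bound $D(\mathcal S,\mathcal S')$ from below for an arbitrary $\mathcal S'\ne\mathcal S$.

In class (a), choose for each $i$ a private coordinate $w_i$ of $S_i$ whose joint atom has at least $s/2^\ell$ elements. Suppose the counts agreed on all sets $\{w_i\}$ and $\{w_i,u\}$. Then exactly one member of $\mathcal S'$ would contain $w_i$, and it would equal $S_i$. This forces $\mathcal S'=\mathcal S$, a contradiction. Thus $D\ge\kappa^{-2}g(s/2^\ell)$, and (15) applies with $t=1$.

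In class (b), let $L$ be the union of the joint atoms of size at least $s/4^\ell$. Every nonempty $S_i\setminus S_j$ meets $L$, so a member of $\mathcal S$ is determined by its intersection with $L$.

Suppose the two families had the same multiset of intersections with $L\cup\{u\}$ for every $u$. Each member of $\mathcal S'$ would then equal the member of $\mathcal S$ that agrees with it on $L$, with the same multiplicity. This is again a contradiction.

So some $L\cup\{u\}$ contains a witness. By Lemma 6, it has at most $t+1$ elements. Thus $D\ge\kappa^{-2}g(s/4^\ell)^t$, and (15) applies.

*Lower bounds.* Both classes are closed under permutations of coordinates. By (13) and Lemma 10(ii), it suffices to find a member $\mathcal S$ and a pair $u,v$ with

$$\mathcal S^{uv}\ne\mathcal S,\qquad|A_u|\ge h,\qquad D(\mathcal S,\mathcal S^{uv})\le h/\kappa^4.$$

Note that $h\le s$.

For (a), take supports consisting of a common core and disjoint petals of size $s$. Choose $u$ and $v$ in different petals. Any set $I$ as in Lemma 6(ii) must meet one of these two petals, so $D\le\kappa^{-2}g(s)$. Such a family has VC dimension one. Petals of size $s+1$ therefore also settle (b) for $t=1$.

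For (b) with $t\ge2$, take disjoint sets $B_0^\pm$ of size $\lceil h\rceil$, sets $B_1^\pm,\dots,B_t^\pm$ of size $s$, and a core $B$ of size $k-ts-\lceil h\rceil\ge0$. For each $e\in\{\pm1\}^{t+1}$ with $e_0e_1\cdots e_t=1$, include the support

$$B\cup B_0^{e_0}\cup\dots\cup B_t^{e_t}.$$

Add $\ell-2^t$ further supports, each disjoint from all the others.

Any two of these sign vectors differ in some position $j\ge1$, so the separation condition holds. A coordinate of an added support lies in only one support, and so belongs to no shattered pair. On the other coordinates the family has at most $2^t+1<2^{t+1}$ distinct restrictions. Its VC dimension is therefore at most $t$.

Since $t\ge2$, each $B_j^\pm$ is an atom. Choose $u\in B_0^+$ and $v\in B_0^-$. If $I$ consists of one element from each of $B_1^+,\dots,B_t^+$, then $I\cup\{u\}$ has count one and $I\cup\{v\}$ has count zero. Hence $\mathcal S^{uv}\ne\mathcal S$.

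Now suppose $I$ misses $B_0^+\cup B_0^-$ and also misses $B_j^+\cup B_j^-$ for some $j\ge1$. Flipping $e_0$ and $e_j$ shows that $I\cup\{u\}$ and $I\cup\{v\}$ have the same count. Lemma 6(ii) therefore gives

$$D(\mathcal S,\mathcal S^{uv})\le\kappa^{-2}\max\{g(\lceil h\rceil-1),\,g(s)^t\}=h/\kappa^4.\qquad∎$$

## Appendix B Useful lemmas

**Lemma 11.** *Let $p\ge2$, and let $\zeta_u$ be independent centered variables with $\|\zeta_u\|_{L^p}\le1$. Then $\|\sum_uw_u\zeta_u\|_{L^p}\le C_p\|w\|$.*

This follows from the Marcinkiewicz–Zygmund and Minkowski inequalities.

**Lemma 12 (Median of means).** *Let $Z_1,\dots,Z_n$ be independent, with a common mean and variances at most $\sigma^2$, and let $\eta\le1/2$. Divide them into $\lceil8\log(1/\eta)\rceil$ equal groups, discarding the remainder. If $n\ge C(1+\sigma^2/x^2)\log(1/\eta)$, the median of the group averages is within $x$ of the mean with probability at least $1-\eta$.*

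*Proof.* By Chebyshev's inequality, each average errs by more than $x$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $\eta$. ∎

**Lemma 13** ([14, Theorem 3.1]). *Let $H_1,\dots,H_n$ be independent symmetric $\nu\times\nu$ matrices with common mean $\bar H$ and $\|\mathbb EH_j^2\|_{op}\le v$. For $x>0$ and $\alpha=x/v$,*

$$\Pr\Big(\Big\|\frac1{n\alpha}\sum_j\psi(\alpha H_j)-\bar H\Big\|_{op}\ge x\Big)\le2\nu\exp\Big(-\frac{nx^2}{2v}\Big).$$

**Lemma 14** ([15, Theorem 4.6.1 and its proof]). *Let $\varphi_1,\dots,\varphi_b\in\mathbb R^m$ be independent, centered, isotropic vectors with subgaussian norm $O(1)$. For $x\ge0$, with probability at least $1-2e^{-x}$,*

$$\Big\|\sum_{u=1}^b(\varphi_u\varphi_u^\top-\mathrm{Id})\Big\|_{op}\le C\big(\sqrt{b(m+x)}+m+x\big).$$

**Lemma 15.** *Let $F$ be symmetric with $\|F\|_{op}\le1/4$. Let $Q^-=\mathcal N(0,\mathrm{Id})$ and $Q^+=\mathcal N(0,\mathrm{Id}+F)$. Write $dQ^\pm=(1\pm\theta)\,d\bar Q$, where $\bar Q=(Q^++Q^-)/2$. Then $\int\theta^2\,d\bar Q\le\min\{1,\|F\|_F^2\}$. If $\|F\|_F\le1$, then also*

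$$\int\frac{\theta^2}{1-\theta^2}\,d\bar Q\le\|F\|_F^2.$$

*Proof.* Since $|\theta|<1$, the first claim follows from the second. A Gaussian integral gives

$$1+\chi^2\big(\mathcal N(0,1+x)\,\|\,\mathcal N(0,1)\big)=(1-x^2)^{-1/2}\le e^{9x^2/16},\qquad|x|\le1/3.$$

Diagonalize $F$. For each eigenvalue $f$, apply this with $x=f$ and, after rescaling, with $x=-f/(1+f)$. In both cases $|x|\le4|f|/3\le1/3$. So $\chi^2(Q^+\|Q^-)$ and $\chi^2(Q^-\|Q^+)$ are each at most $e^{\|F\|_F^2}-1\le2\|F\|_F^2$. Their sum equals $8\int\theta^2/(1-\theta^2)\,d\bar Q$. ∎
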